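# The Computational Price of Concept Drift in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of federated learning (FL) under concept drift usually treat the use of old data as a statistical problem. We show that it is also a computational one. Consider a class of VC dimension $d$, a federation that collects $M$ noise-free examples per time slot, and a distribution that moves by at most $\Delta$ per slot. With unlimited computation, the error can be made $\tilde O(\sqrt{d\Delta/M})$. For $M=1$, Helmbold and Long showed in 1994 that a class with an efficient proper learner can be tracked in polynomial time, but with an error bound larger by a factor of $\sqrt d$. We prove that this loss is unavoidable, up to a factor $d^{o(1)}$, if low-noise learning parity with noise (LPN) is hard. This holds for a class that is easy to learn from static data, a fixed input distribution, and a known stationary Markov chain of concepts. Under the exponential form of the assumption, we determine the Pareto front for this class. With $Q$ operations per slot, the least error is
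$$\tilde\Theta\Big(\min\Big\{1,\ \frac dM,\ d\sqrt{\frac{\Delta}{M\log Q}}\Big\}\Big)$$
for budgets from polynomial to nearly exponential in $d$. For algorithms that use retraining as a black box, we prove the same tradeoff without any assumption.

**Index Terms.** Federated learning, concept drift, statistical–computational gap, learning parity with noise.

## I. Introduction

The clients of an FL system receive data continually, and the concept behind the data changes over time. Recent examples are reliable but few. Older examples are plentiful, but some of their labels are out of date, and the clients do not know which.

Peng *et al.* [1] modeled this situation by a Markov chain of distributions. They asked how to bound the long-run performance, how to design an algorithm, and how performance trades off against computing cost. Their Pareto front concerns an upper bound on generalization error for a fixed training procedure, where faster processors shorten the retraining delay. It does not give the least error that any algorithm can reach on a given budget.

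This problem is unresolved even for one client who sees one example per slot. Suppose that the concept lies in a class of VC dimension $d$ and changes on probability mass at most $\Delta$ per slot. Helmbold and Long [2] proved that minimizing disagreements on a window of past data gives error $\tilde O(\sqrt{d\Delta})$, which is optimal up to the logarithm. Minimizing disagreements is often intractable, even when fitting static data is easy. For classes with an efficient proper learner, they gave a polynomial-time algorithm with error $\tilde O(d\sqrt\Delta)$. Thus unlimited computation tolerates drift of order $1/d$, while their efficient algorithm tolerates only $1/d^2$. To our knowledge, this general guarantee has been neither improved by a polynomial factor nor shown to be tight. We study three questions.

**Question 1 (Performance Limit).** *If a class is easy to learn from static data, can it be tracked efficiently at the statistically optimal rate?*

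We answer no, assuming that LPN is hard. The difficulty is that our setting has no label noise. In every slot, a concept from an easy class explains all the data. We show that slow drift can nevertheless simulate independent label noise.

**Question 2 (Algorithm Design).** *How should a federation use additional computation?*

It suffices to lengthen the window and to retrain on many random halves of it, until one half can be fitted exactly.

**Question 3 (Performance-Cost Tradeoff).** *What is the least error attainable on a given computing budget?*

Our upper and lower bounds agree up to logarithmic factors. Between the efficient and the statistical rate, the error decreases only as the inverse square root of the logarithm of the budget.

Our contributions are the following.

- *Lower Bound for All Algorithms:* We reduce LPN to tracking a class that Gaussian elimination learns from static data (Theorem 1). The bound applies to every algorithm, including those that output models outside the class. Under the assumption, the drift tolerance $1/d^2$ of [2] cannot be raised to $1/d^{2-\delta}$ for any $\delta>0$.
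- *Matching Algorithm:* A tunable form of a classical subsampling method attains the bound (Theorem 2).
- *Pareto Front:* We obtain the performance-cost tradeoff (Corollaries 1 and 2). When $\Delta$ is a small multiple of $1/d$, one example per slot is statistically sufficient, but efficient algorithms need $d^{1-o(1)}$ examples per slot.
- *Unconditional Bound for Retraining:* The same tradeoff holds, with no hardness assumption, for algorithms that access the class only through a training routine (Theorem 3).

Section II discusses earlier work, and Section III gives the model. Section IV contains the lower bound and the algorithm. Section V derives the tradeoffs, and Section VI concludes. The main proofs are in the appendices.

## II. Related Work

### A. Concept Drift in Centralized Machine Learning

Helmbold and Long [2] studied a drifting concept under a fixed input distribution, and Bartlett [3] allowed the distribution to drift. Long [4] obtained the optimal rates without logarithmic factors. Crammer *et al.* [5] and Hanneke *et al.* [6] gave efficient algorithms for halfspaces under the uniform distribution, the latter with error $\tilde O(\sqrt{d\Delta})$. These results do not decide whether the gap in [2] can be closed in general.

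The closest lower bound we know is due to Ma *et al.* [7]. They gave evidence, through low-degree polynomial tests, of a computational gap for drifting halfspaces with noisy labels. Our labels are noise-free, and our reduction applies to all circuits.

### B. Concept Drift in FL

Jothimurugesan *et al.* [8] and Panchal *et al.* [9] designed clustering and adaptive optimization methods for drift. Peng *et al.* [1] studied generalization through mutual information and KL divergence. Kavian *et al.* [10] analyzed generalization for streaming FL with Markovian data. Dorn *et al.* [11] derived optimal client-specific windows together with statistical lower bounds. Our lower bounds instead concern computation.

### C. Computational Hardness of Learning

Decatur *et al.* [12] used cryptography to show that efficient learners can need more static data than unrestricted ones. The use of LPN as a hardness assumption goes back to Blum *et al.* [13], and its low-noise forms are used in [14]–[16]. Arora and Ge [17] showed that parities with *structured* noise can be easy to learn, so a reduction must control the correlations that drift creates. We do this with a unique-neighbor argument of the kind used for expander codes [18].

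Guessing an uncorrupted subsample is an idea of Prange [19] and of Kearns and Li [20], and subsampling also underlies the efficient algorithm in [2]. Theorem 2 follows these works. The new results are the lower bounds.

## III. System Model

We describe the data, the performance metric, and the cost. Logarithms are natural unless a base is shown. The notations $\tilde O$ and $\tilde\Theta$ hide factors logarithmic in $d$, $M$, and $1/\Delta$.

### A. FL System under Concept Drift

Let $\mathcal H$ be a class of binary classifiers with VC dimension at most $d$, satisfying the usual measurability conditions. In slot $t$, each of $K$ clients draws $N$ labeled examples from a distribution $\pi_t$. We write $M=KN$. The sequence $(\pi_t)$ may be random, and given the sequence, all examples are independent.

**Definition 1 ($\Delta$-Drift).** Let $0<\Delta\le1$. The sequence is *$\Delta$-drifting* if, with probability one, every $\pi_t$ is labeled without error by some member of $\mathcal H$, and $\mathrm{TV}(\pi_t,\pi_{t+1})\le\Delta$ for all $t$.

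When the input distribution is fixed, the total variation distance is the probability that two consecutive concepts disagree. With $M=1$, this is the model of [2].

### B. Performance Metric

After slot $t$, a *tracker* outputs a classifier $\hat h_t$, which need not belong to $\mathcal H$. Its error is
$$\mathrm{err}_t=\Pr\big(\hat h_t(X)\ne Y\big),$$
where $(X,Y)$ is a fresh example from $\pi_t$ and the probability is over all randomness.

The metric in [1] averages the risks under $\pi_t$ and $\pi_{t+1}$ and subtracts the empirical risk. We do not subtract it, because a constant model would make the difference zero in the steady state. The two risks differ by at most $\Delta$.

### C. System Cost

A tracker has *cost $Q$* if it is given by two Boolean circuits for each slot, of total size at most $Q$, counting inputs. The first maps the stored state and the new examples to a new state. The second maps the new state and an input to a prediction. The circuits may vary with $t$ and may be drawn at random, independently of the data and of $(\pi_t)$. The initial state is fixed. Thus $Q$ counts the combined work of the server and the clients, and communication is unrestricted.

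A *training routine* for $\mathcal H$ receives a finite labeled sample. It returns a member of $\mathcal H$ that fits the sample exactly, or reports failure if there is none.

All our bounds are expressed through
$$\Phi_d(\kappa)=\min\Big\{\frac dM,\ d\sqrt{\frac{\Delta}{\kappa M}}\Big\}.\tag{1}$$
The first term is the rate obtained from the current slot alone. The parameter $\kappa$ will be proportional to the logarithm of the cost.

## IV. Bounding the Tracking Error via Noisy Parities

We first state the hardness assumption and define the class. We then construct the drift, give the lower bound, and present a matching algorithm.

### A. Assumption and Model Class

Inner products and sums of bits are over $\mathbb F_2$.

**Definition 2 (LPN).** Draw $s$ uniformly from $\mathbb F_2^n$. An $\mathrm{LPN}(n,\eta)$ instance consists of $n^2$ pairs $(a_i,\langle s,a_i\rangle+\xi_i)$, where the $a_i\in\mathbb F_2^n$ are uniform, the $\xi_i$ are Bernoulli$(\eta)$, and all these variables are independent. The problem is *$S$-hard* if no circuit of size at most $S$ distinguishes an instance from $n^2$ uniform pairs with advantage at least $1/5$.

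**Assumption 1.** We use one of the following two forms.

(a) *Polynomial form.* For all constants $\delta\in(0,1)$ and $A>0$, $\mathrm{LPN}(n,n^{\delta-1})$ is $n^A$-hard for all large $n$.

(b) *Exponential form.* There is $c_0>0$ such that $\mathrm{LPN}(n,\kappa/n)$ is $2^{c_0\kappa}$-hard for all large $n$ and all $6\log n\le\kappa\le n/\log n$.

Form (b) is the stronger one. It says that guessing $n$ noise-free equations [19] is optimal up to the constant in the exponent.

**Definition 3 (Three-Piece Parities).** An input is a pair $(x,u)$, where $x\in\mathbb F_2^{2n}$ and $u\in[0,1)$ is a multiple of $2^{-n}$. A member of $\mathcal P_n$ divides $[0,1)$ into three consecutive intervals, possibly empty. It outputs $\langle w_k,x\rangle$ when $u$ lies in the $k$th interval, where $w_1,w_2,w_3\in\mathbb F_2^{2n}$.

The class contains all parities of $x$ and, for $n\ge2$, has at most $2^{8n+1}$ members. Its VC dimension therefore satisfies $2n\le d\le8n+1$. It has a polynomial-time training routine: sort the sample by $u$, try all pairs of cut positions, and solve three linear systems. Hence it can be learned from static data to error $\epsilon$ in polynomial time, using $O((d/\epsilon)\log(2/\epsilon))$ examples.

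### B. A Markov Chain That Simulates Noise

Let $n$ be large and $6\log n\le\kappa\le n/4$. Set
$$g=\lceil3\log_2n\rceil,\qquad m=\lfloor n/g\rfloor.$$
Choose three powers of two:

- $\varepsilon$ is the largest one not exceeding $\min\{1,\Phi_n(\kappa)/(20g)\}$;
- $\ell$ is the largest one not exceeding $m/(8M\varepsilon)$;
- $B$ is the one in $[n,2n)$.

Put $R=B\ell$. Since $m\ge n/(2g)$ and $M\varepsilon\le n/(20g)$, we have $\ell\ge1$, and
$$\frac m{16}\le\ell M\varepsilon\le\frac m8.\tag{2}$$

*1) Input Distribution:* Write $x=(a,e)$. The vector $a\in\mathbb F_2^n$ and the number $u$ are uniform. The vector $e\in\mathbb F_2^n$ is sparse. Its first $gm$ coordinates form $g$ groups of size $m$, one uniformly chosen coordinate in each group equals one, and all other coordinates are zero. All choices are independent. This distribution never changes.

*2) States:* A state consists of a *phase* $j\in\{0,\dots,2R-1\}$, a uniform vector $s\in\mathbb F_2^n$, and vectors $v_0,\dots,v_{2B}\in\mathbb F_2^n$. Each $v_b$ has independent Bernoulli$(\kappa/n)$ coordinates, conditioned on having at most $2\kappa$ ones. These vectors are drawn independently.

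The phase increases by one modulo $2R$ in every slot. Whenever it returns to zero, a new *cycle* begins and all the vectors are redrawn. A uniform initial phase makes this finite Markov chain stationary.

*3) Concepts:* Let $c_j=\varepsilon\min\{j,2R-j\}/R$. An example in phase $j$ is *active* if $u<c_j$. Its *index* is then
$$\beta_j(u)=\lceil j/\ell-u/\varepsilon\rceil\in\{0,\dots,2B\}.$$
The concept in phase $j$ is
$$h_j(a,e,u)=\begin{cases}\langle s,a\rangle+\langle v_{\beta_j(u)},e\rangle,&u<c_j,\\0,&u\ge c_j.\end{cases}\tag{3}$$
During a cycle, the active region slowly opens and closes. Inside it, each $v_b$ is replaced by $v_{b+1}$ over $\ell$ slots.

**Lemma 1 (Slow Drift).** *Suppose that $\max\{n,M,1/\Delta\}\le Q\le2^{n/6}$ and $n$ is large. Then $R\le Q^4/4$, and the chain is $\Delta$-drifting for $\mathcal P_n$.*

Within a collection of examples from one cycle, call a coordinate $p$ *private* to an active example if $e_p=1$ for that example and $e_p=0$ for every other active example with the same index.

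**Lemma 2 (Private Coordinates).** *Take the examples from any fixed set of phases in one cycle. Add a test example from a phase $j\ge1$, conditioned on being active. With probability $1-O(1/n)$ over the values of $e$ and $u$, at most $n^2$ of these examples are active, and every active example has a private coordinate.*

The proofs are in Appendix A. The drift is slow because $v_b$ and $e$ are both sparse, so replacing $v_b$ changes few labels. Yet by Lemma 2, each active label contains a bit of some $v_b$ that affects no other observed label. These bits act as independent noise.

### C. Lower Bound on the Tracking Error

**Theorem 1 (Computational Lower Bound).** *Let $n$ exceed a universal constant, let $6\log n\le\kappa\le n/4$, and let $\max\{n,M,1/\Delta\}\le Q\le2^{n/6}$. If $\mathrm{LPN}(n,\kappa/n)$ is $Q^5$-hard, then on the chain of Section IV-B every tracker of cost $Q$ satisfies, in every slot $t$,*
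$$\mathrm{err}_t\ge\frac1{16}\min\Big\{1,\ \frac{\Phi_n(\kappa)}{20\lceil3\log_2n\rceil}\Big\}.\tag{4}$$

The proof is in Appendix B. The bound holds however long the system has run, so it applies to the steady state. The tracker may know the class, the input distribution, and the transition probabilities. The proof is unchanged if the examples of slot $t$ are withheld, so the same bound holds for the risk on the next distribution.

### D. Algorithm Design

The lower bound suggests that the expensive step is finding which old labels are still valid. Algorithm 1 does this by guessing.

> **Algorithm 1: Retraining on Random Halves**
>
> **Input:** an integer $\kappa\ge1$ and a training routine for $\mathcal H$.
>
> 1. Set $r=\big\lceil\frac18\sqrt{\kappa/(M\Delta)}\big\rceil$. The clients keep the examples of the latest $r$ slots.
> 2. The server independently draws $2^\kappa$ uniform subsets of the $rM$ stored positions, each of size $\lfloor rM/2\rfloor$.
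> 3. The federation runs the training routine on each subset.
> 4. The server deploys the first model returned. If all calls fail, it deploys a fixed model.

**Theorem 2 (Upper Bound).** *Let $\kappa\le d$ and $2^\kappa\ge\max\{M,1/\Delta\}$. For every $\Delta$-drifting sequence and every $t\ge r$, Algorithm 1 satisfies*
$$\mathrm{err}_t\le C\,\Phi_d(\kappa)\log\big(2+1/\Phi_d(\kappa)\big),\tag{5}$$
*where $C$ is a universal constant. For $\mathcal P_n$, its cost is $2^\kappa\,\mathrm{poly}(n,M,1/\Delta)$.*

The proof is in Appendix C. For $M=1$, a logarithmic $\kappa$ recovers the efficient rate of [2], and $\kappa=d$ recovers the statistical rate, both up to logarithms.

## V. Tradeoffs between Tracking Error and Cost

We now combine the two bounds. In Sections V-A and V-B, the class is $\mathcal P_n$, its VC dimension is $d=\Theta(n)$, and $M$ and $1/\Delta$ are bounded by a fixed polynomial in $d$.

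### A. Polynomial Cost

**Corollary 1 (Statistical–Computational Gap).** *The following hold.*

1. *With unlimited cost, error $\tilde O(\sqrt{d\Delta/M})$ is attainable.*
2. *With polynomial cost, error $\tilde O\big(d\min\{1/M,\sqrt{\Delta/M}\}\big)$ is attainable.*
3. *Under Assumption 1(a), for every $\delta\in(0,1)$, every polynomial cost bound, and all large $d$, there is a stationary $\Delta$-drifting chain on which every tracker within that bound has*
$$\mathrm{err}_t\ge\tfrac1{16}\min\big\{1,\ d^{1-\delta}/M,\ d^{1-\delta}\sqrt{\Delta/M}\big\}\quad\text{for all }t.$$

*Proof.* Apply Theorem 2 with $\kappa=d$ and with a suitable $\kappa=O(\log d)$. Apply Theorem 1 with $\kappa=n^\delta$, and note that $n^{1-\delta/2}/(20g)\ge d^{1-\delta}$ for large $n$. ∎

The corollary has two consequences for this class.

First, computation changes how many clients are needed. Take $\Delta=c/d$ for a sufficiently small constant $c$. With unlimited computation, one example per slot gives error below $0.01$. With polynomial cost, error below $1/16$ requires $d^{1-o(1)}$ examples per slot. That is almost enough to learn the concept from scratch in every slot.

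Second, suppose that $M\Delta\ge1$. The efficient rate is then $\min\{1,d/M\}$ up to a factor $d^{o(1)}$, which is achieved by discarding all past data. When $M\Delta$ is of order one, the past data can reduce the rate $d/M$ by a factor of about $\sqrt d$, but no efficient algorithm can obtain this gain.

### B. The Pareto Front

Let $\mathrm{err}^*(Q)$ be the infimum, over trackers of cost $Q$, of the worst value of $\limsup_t\mathrm{err}_t$ over $\Delta$-drifting sequences.

**Corollary 2 (Performance-Cost Tradeoff).** *Under Assumption 1(b), there are constants $A,c>0$ such that, for all large $d$ and $d^A\le Q\le2^{cd/\log d}$,*
$$\mathrm{err}^*(Q)=\tilde\Theta\Big(\min\Big\{1,\ \frac dM,\ d\sqrt{\frac{\Delta}{M\log Q}}\Big\}\Big).\tag{6}$$
*The upper and lower bounds each lose at most a factor $O(\log d)$.*

*Proof.* For the upper bound, take $\kappa=\lfloor\frac12\log_2Q\rfloor$ in Theorem 2. For large $A$, its hypothesis holds and the polynomial overhead is at most $\sqrt Q$. For the lower bound, take $\kappa=\max\{6,5/(c_0\log2)\}\log Q$ in Theorem 1. Then $\kappa\ge6\log n$ and $2^{c_0\kappa}\ge Q^5$. For small $c$, we also have $\kappa\le n/\log n$. ∎

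Where the last term of (6) is the smallest, halving it requires either four times as much data or the fourth power of the budget. At the upper end of the range of $Q$, the front meets the rate of Corollary 1(1) up to logarithms.

### C. An Unconditional Tradeoff for Retraining

A drift method intended for general models may treat training as a subroutine. Call a tracker *black-box* if it knows $d$, $M$, $\Delta$, and the input distribution, but accesses $\mathcal H$ only through a training routine. It may submit arbitrary labeled samples, choose them adaptively, and inspect the returned models completely. Its other computation is unlimited. Algorithm 1 is black-box.

**Theorem 3 (Black-Box Lower Bound).** *Let $1\le\kappa\le d/200$, and let $Q,T$ be positive integers with $QT\le2^\kappa$. For every black-box tracker making at most $Q$ calls per slot, there are a class of VC dimension at most $d$, a training routine, and a $\Delta$-drifting sequence with a fixed input distribution such that*
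$$\mathrm{err}_T\ge\tfrac14\min\{1,\Phi_d(\kappa)/100\}.\tag{7}$$

The proof is in Appendix D. For horizons $T$ polynomial in $Q$, Theorems 2 and 3 give the tradeoff (6), with $Q$ counting training calls. In this model, no choice of windows, subsamples, or ensembles improves on Algorithm 1 by more than a logarithmic factor in the worst case.

## VI. Conclusion

Slow concept drift can simulate independent label noise, even though every slot is noise-free. Under LPN, this makes the quadratic gap in drift tolerance between the two algorithms of Helmbold and Long unavoidable. It also yields a performance-cost tradeoff that is tight up to logarithms. For black-box retraining, the tradeoff is unconditional.

These lower bounds rule out a general improvement, but particular classes can be easier, as [6] shows. The hard class in Theorem 1 is algebraic. We do not settle whether halfspaces under arbitrary input distributions can be tracked efficiently at the statistical rate.

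## Appendix A: Proofs of Lemmas 1 and 2

Throughout the appendices we use two Chernoff bounds. If $X$ is a sum of independent Bernoulli variables and $\mathbb EX\le\mu$, then
$$\Pr(X\ge2\mu)\le\exp(-\mu/3),\qquad\Pr(X\ge z)\le(\mathrm e\mu/z)^z\quad(z\ge\mu).\tag{8}$$

**Proof of Lemma 1.** Since $\kappa\le n$ and $M,1/\Delta\le Q$, we have $\Phi_n(\kappa)\ge1/Q$. For large $n$, this gives $\varepsilon\ge1/(40gQ)\ge Q^{-2}$. Therefore
$$R=B\ell\le\frac{2nm}{8M\varepsilon}\le\frac{Q^4}4.$$
The number $\varepsilon/R$ is a power of two and is at least $Q^{-6}\ge2^{-n}$. All interval endpoints below are multiples of it. Hence the probability that $u$ lies in any of these intervals equals its length.

Write $j=b\ell+i$ with $0\le i<\ell$. For $u\in[0,\varepsilon)$, the index $\beta_j(u)$ is $b+1$ if $u<\varepsilon i/\ell$, and $b$ otherwise. Thus $h_j$ uses the vectors $(s,v_{b+1})$, $(s,v_b)$, and $0$ on three consecutive intervals. It belongs to $\mathcal P_n$.

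From phase $j$ to phase $j+1$, the active region changes on mass $\varepsilon/R$. Elsewhere, a label can change only if $u\in[\varepsilon i/\ell,\varepsilon(i+1)/\ell)$ and $\langle v_b+v_{b+1},e\rangle=1$. The vector $v_b+v_{b+1}$ has at most $4\kappa$ ones, and each coordinate of $e$ equals one with probability at most $1/m$. By (2), the disagreement probability is at most
$$\frac\varepsilon{B\ell}+\frac\varepsilon\ell\cdot\frac{4\kappa}m\le\frac{5\kappa\varepsilon}{m\ell}\le\frac{80\kappa M\varepsilon^2}{m^2}\le\frac{320g^2\kappa M\varepsilon^2}{n^2}\le\Delta.$$
The last step uses $\varepsilon\le\frac n{20g}\sqrt{\Delta/(\kappa M)}$.

At the end of a cycle, the active region has mass $\varepsilon/R$, and the next concept is identically zero. Redrawing the vectors therefore also moves the distribution by at most $\Delta$. ∎

**Proof of Lemma 2.** A training example of index $b$ comes from a phase strictly between $(b-1)\ell$ and $(b+1)\ell$. Each example is active with probability at most $\varepsilon$. By (2), the expected number of active training examples of index $b$ is at most $2\ell M\varepsilon\le m/4$.

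By (8), all these counts are below $m/2$, except with probability at most $(2B+1)\exp(-m/12)=O(1/n)$. On this event, the number of active examples, including the test example, is at most $(2B+1)m/2+1\le n^2$.

Condition on values of $u$ for which the event holds, and fix an active example. At most $m/2$ other examples share its index. In any one group, the probability that one of them selects the same coordinate is at most $1/2$. The groups are independent, so the example has no private coordinate with probability at most $2^{-g}\le n^{-3}$. A union bound over the active examples finishes the proof. ∎

## Appendix B: Proof of Theorem 1

Fix a slot $t$ and condition on its phase being $j\ge1$. We claim that
$$\Pr\big(\hat h_t(X)\ne Y\ \big|\ \text{phase }j,\ \text{test example active}\big)\ge\tfrac14.\tag{9}$$
The phase is uniform, and the average of $c_j$ is $\varepsilon/2$. Hence (9) gives $\mathrm{err}_t\ge\varepsilon/8$, which implies (4) by the choice of $\varepsilon$.

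Suppose that (9) fails. We build an LPN distinguisher in four steps.

*1) Restriction to One Cycle:* Let $t_0=\max\{1,t-j\}$. Given the phase, the tracker's circuits and its state before slot $t_0$ are independent of the vectors and examples of the current cycle. It is therefore enough to draw these circuits and this state from their joint law, and then simulate slots $t_0,\dots,t$. There are at most $2R$ such slots.

*2) Removal of the Weight Restriction:* Modify the experiment by drawing the $v_b$ without conditioning on their weights. By (8), an unconditioned vector has more than $2\kappa$ ones with probability at most $\exp(-\kappa/3)\le n^{-2}$. The modification changes the law of the experiment by at most $(2B+1)/n^2=O(1/n)$ in total variation. In the modified experiment, all bits of all $v_b$ are independent Bernoulli$(\kappa/n)$ variables, and the prediction is correct with probability at least $3/4-O(1/n)$.

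*3) Extraction of Independent Noise:* Condition on the values of $e$ and $u$ for all simulated examples, including the test example, and suppose that the event of Lemma 2 holds. These values are independent of $s$, of the $v_b$, and of the vectors $a$.

Number the active examples by $i$, and let $b_i$ be the index of example $i$. Let $p_i$ be its first private coordinate, and set $\xi_i=(v_{b_i})_{p_i}$. The pairs $(b_i,p_i)$ are distinct. By privacy of the coordinate, $\xi_i$ appears in the label of no other simulated example. Thus (3) gives
$$y_i=\langle s,a_i\rangle+\xi_i+\zeta_i,\tag{10}$$
where $\zeta_i$ depends only on bits of the $v_b$ outside the selected positions. Condition on those other bits as well. The $\zeta_i$ are now constants, and the $\xi_i$ are still independent Bernoulli$(\kappa/n)$ variables. Therefore the pairs $(a_i,y_i+\zeta_i)$ have exactly the law of LPN samples.

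*4) The Distinguisher:* The input consists of $n^2$ pairs $(a_i,z_i)$. The distinguisher draws the following itself:

- the tracker's circuits and starting state;
- all values of $e$ and $u$;
- the vectors $a$ of the inactive examples.

If the event of Lemma 2 fails, it outputs a fair bit. Otherwise, it draws the unselected bits of the $v_b$ and computes the $\zeta_i$. It gives active example $i$ the vector $a_i$ and the label $z_i+\zeta_i$, and it gives inactive examples the label zero. It runs the tracker and accepts if the test label is predicted correctly.

On an LPN instance, Steps 2 and 3 show that it accepts with probability at least $3/4-O(1/n)$. On uniform pairs, the test label is a fair bit independent of everything the tracker receives, so it accepts with probability exactly $1/2$. For large $n$, the advantage exceeds $1/5$.

All random choices made by the distinguisher are independent of its input. By averaging, we can fix them without reducing the advantage. The result is a deterministic circuit of size at most $2RQ+O(n^3)$, which is at most $Q^5$ by Lemma 1. This contradicts the hypothesis and proves (9). ∎

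## Appendix C: Proof of Theorem 2

We use the relative deviation inequality of Vapnik and Chervonenkis [21, Thm. 5.1], combined with Sauer's lemma. For $k\ge d$ i.i.d. examples, with probability at least $1-\alpha$, every $h\in\mathcal H$ satisfies
$$L(h)\le2\hat L(h)+\frac{4\big(d\log(2\mathrm ek/d)+\log(4/\alpha)\big)}k.\tag{11}$$
Here $L$ and $\hat L$ are the population and empirical errors.

Write $\Phi=\Phi_d(\kappa)$ and $N_0=rM$. Since $N_0\ge\max\{M,\frac18\sqrt{\kappa M/\Delta}\}$, we have $d/N_0\le8\Phi$. If $\Phi\ge1/16$, then (5) is trivial for a suitable $C$. We may therefore assume $\Phi<1/16$, so that $N_0>2d$.

Condition on the sequence of distributions. Couple each example from slot $t-i$ with an example from $\pi_t$, so that they differ with probability at most $i\Delta$. Do this independently for all examples. The coupled examples are i.i.d. from $\pi_t$. The number $V$ of positions at which the two samples differ satisfies
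$$\mathbb EV\le M\Delta\,\frac{r(r-1)}2\le M\Delta(r-1)^2\le\frac\kappa{64}.$$
By (8), $\Pr(V\ge\kappa/2)\le(\mathrm e/32)^{\kappa/2}\le2^{-\kappa}$.

Suppose that $V<\kappa/2$. Then $V<N_0/4$, and a uniform subset of size $k=\lfloor N_0/2\rfloor$ avoids all differing positions with probability
$$\prod_{i=0}^{V-1}\frac{N_0-k-i}{N_0-i}\ge3^{-V}\ge3^{-\kappa/2}.$$
Such a subset is almost surely fitted by the current concept. Hence all $2^\kappa$ calls fail with probability at most $\exp(-(2/\sqrt3)^\kappa)=O(2^{-\kappa})$.

The subsets are independent of the data. Apply (11), with $\alpha=4^{-\kappa}$, to the coupled examples in each subset. All these inequalities hold except with probability at most $2^{-\kappa}$. A returned model makes at most $V$ errors on the coupled examples of its subset. Outside the exceptional events, its error under $\pi_t$ is therefore at most
$$\frac{\kappa+4d\log(2\mathrm ek/d)+4(\kappa+1)\log4}k=O\Big(\frac d{N_0}\log\frac{\mathrm eN_0}d\Big)=O\big(\Phi\log(2+1/\Phi)\big).$$
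We used $\kappa\le d$ and the monotonicity of $z\log(\mathrm e/z)$ on $(0,1]$.

The exceptional events have total probability $O(2^{-\kappa})$. This is $O(\Phi)$, because $\Phi\ge\min\{1/M,\sqrt{\Delta/M}\}\ge2^{-\kappa}$. This proves (5). The cost bound follows from the training routine in Section IV-A. ∎

## Appendix D: Proof of Theorem 3

In this appendix, set
$$k=\lfloor d/2\rfloor,\quad\varepsilon=\min\Big\{1,\frac{\Phi_d(\kappa)}{100}\Big\},\quad\gamma=\min\Big\{\frac12,\frac\Delta{2\varepsilon}\Big\},\quad\ell=\Big\lfloor\frac k{8M\varepsilon}\Big\rfloor.$$
Then $k\ge d/3\ge64\kappa$ and $\ell\ge\max\{1,k/(16M\varepsilon)\}$.

*1) Construction:* The domain is $\{0,1,\dots,D\}$, where $D$ will be large. An input is $0$ with probability $1-\varepsilon$, and is otherwise uniform on $\{1,\dots,D\}$. Put $h_t(0)=0$. Independently for each nonzero point, let its label start as a fair bit and flip with probability $\gamma$ in each slot up to $T$. After slot $T$, the concept stays fixed.

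Let $\mathcal H$ consist of $h_1,\dots,h_T$ and all functions with at most $k$ ones. On any $d+1$ points, it has at most
$$T+\sum_{i\le k}\binom{d+1}i\le T+2^d<2^{d+1}$$
patterns. Its VC dimension is therefore at most $d$.

The training routine fails if some point is given both labels. Otherwise, if the query has at most $k$ distinct positive points, it returns their indicator. In the remaining case, it returns the first consistent $h_t$, or fails if there is none. This is a valid training routine. Define the *blind routine* in the same way, except that it always fails in the last case.

*2) Typical Events:* Condition on the test point of slot $T$ being nonzero. For large $D$, each of the following events has probability at least $0.99$.

(i) The sequence is $\Delta$-drifting.

(ii) All nonzero training points and the test point are distinct.

(iii) For every $\tau\le T$, the slots $t$ with $|t-\tau|<\ell$ contain at most $k/2$ nonzero training points.

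For (i), the fraction of labels that flip in each slot is at most $2\gamma$ with probability tending to one, and $2\gamma\varepsilon\le\Delta$. Event (ii) is immediate. For (iii), each count has mean at most $2\ell M\varepsilon\le k/4$. By (8), the failure probability is at most $T\exp(-k/12)\le2^\kappa\exp(-16\kappa/3)<0.01$.

*3) The Two Routines Rarely Differ:* Run the tracker with the blind routine. Condition on its randomness, its labeled training data, and the test input, and suppose that (ii) and (iii) hold. All its queries are now fixed, and the label histories of distinct points remain independent.

Fix a query with more than $k$ distinct positive points, and fix $\tau\le T$. If $0$ is one of these points, then $h_\tau$ is inconsistent with the query. Otherwise, at least $k/2$ of them were either never observed or observed once, at least $\ell$ slots away from $\tau$. At each such point, $h_\tau$ equals zero with conditional probability at least
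$$\frac{1-(1-2\gamma)^\ell}2\ge\frac14\min\{1,2\gamma\ell\}=\frac14\min\Big\{1,\frac{\Delta\ell}\varepsilon\Big\}.$$
Thus $h_\tau$ fits the query with probability at most
$$\exp\Big(-\min\Big\{\frac k8,\ \frac{\Delta k^2}{128M\varepsilon^2}\Big\}\Big)\le\exp(-8\kappa).$$
There are at most $QT^2\le4^\kappa$ pairs of a query and a time $\tau$. Except with probability less than $0.01$, the true routine agrees with the blind routine on all these queries. In that case, the two runs of the tracker coincide.

*4) The Error:* Given (ii), the test label is a fair bit independent of the blind run, so that run errs with probability $1/2$. Subtracting the four exceptional probabilities, we find that with probability at least $0.46$ the sequence is $\Delta$-drifting and the true run errs.

Hence, for some fixed $\Delta$-drifting sequence, with its class and routine, the error conditioned on a nonzero test point is at least $1/4$. The test point is nonzero with probability $\varepsilon$, which proves (7). ∎

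## References

[1] F. Peng, M. Zhang, and M. Tang, "An information-theoretic analysis for federated learning under concept drift," arXiv:2506.21036, 2025.

[2] D. P. Helmbold and P. M. Long, "Tracking drifting concepts by minimizing disagreements," *Mach. Learn.*, vol. 14, 1994.

[3] P. L. Bartlett, "Learning with a slowly changing distribution," in *Proc. COLT*, 1992.

[4] P. M. Long, "The complexity of learning according to two models of a drifting environment," *Mach. Learn.*, vol. 37, 1999.

[5] K. Crammer, Y. Mansour, E. Even-Dar, and J. W. Vaughan, "Regret minimization with concept drift," in *Proc. COLT*, 2010.

[6] S. Hanneke, V. Kanade, and L. Yang, "Learning with a drifting target concept," in *Proc. ALT*, 2015.

[7] M. Ma, G. Cao, J. Diakonikolas, and I. Diakonikolas, "Efficiently learning drifting halfspaces with Massart noise," preprint, 2026.

[8] E. Jothimurugesan, K. Hsieh, J. Wang, G. Joshi, and P. B. Gibbons, "Federated learning under distributed concept drift," in *Proc. AISTATS*, 2023.

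[9] K. Panchal *et al.*, "Flash: Concept drift adaptation in federated learning," in *Proc. ICML*, 2023.

[10] M. Kavian, M. Sefidgaran, Y. Attia El Hili, M. Tiomoko, and A. Zaidi, "On the generalization gap of streaming federated learning with Markovian data," arXiv:2610.38686, 2026.

[11] Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh, and A. Gasnikov, "Beyond aggregate drift: Optimal client-specific windows in federated learning," arXiv:2610.15543, 2026.

[12] S. E. Decatur, O. Goldreich, and D. Ron, "Computational sample complexity," *SIAM J. Comput.*, vol. 29, 1999.

[13] A. Blum, M. Furst, M. Kearns, and R. J. Lipton, "Cryptographic primitives based on hard learning problems," in *Proc. CRYPTO*, 1993.

[14] M. Alekhnovich, "More on average case vs approximation complexity," in *Proc. FOCS*, 2003.

[15] Y. Yu and J. Steinberger, "Pseudorandom functions in almost constant depth from low-noise LPN," in *Proc. EUROCRYPT*, 2016.

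[16] Z. Brakerski, V. Lyubashevsky, V. Vaikuntanathan, and D. Wichs, "Worst-case hardness for LPN and cryptographic hashing via code smoothing," in *Proc. EUROCRYPT*, 2019.

[17] S. Arora and R. Ge, "New algorithms for learning in presence of errors," in *Proc. ICALP*, 2011.

[18] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[19] E. Prange, "The use of information sets in decoding cyclic codes," *IRE Trans. Inf. Theory*, vol. 8, 1962.

[20] M. Kearns and M. Li, "Learning in the presence of malicious errors," *SIAM J. Comput.*, vol. 22, 1993.

[21] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005.
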